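# Exact Local Simulation of Stationary Gaussian Processes With Summable Covariance and Positive Spectrum

Claude

*Autonomous unpublished manuscript*

Circulant embedding simulates a stationary Gaussian process exactly on a box in $\mathbf Z^d$ when the covariance function is summable and the spectral density is strictly positive. We show that under the same two conditions the process can be simulated exactly one site at a time. An explicit translation-invariant rule computes the value at any site from independent random numbers attached to a finite expected number of sites. If lags can be drawn from a distribution that dominates the covariance, any $N$ sites therefore cost $O(N)$ expected operations in real arithmetic, with a constant that depends on the covariance. Summability is necessary for such a rule to exist.

We also determine how far a rule must look. If the spectral density is positive and the covariance is positive and of exact order $|k|^{-\beta}$, $\beta>d$, the best possible tail for this distance is $r^{d/2-\beta}$, up to logarithmic factors. Finite expected coding volume is then attainable if and only if $\beta>3d/2$. For Matérn covariances, and powered exponential covariances with exponent below 2, a variant gives exact values on a grid of mesh $1/n$ in $[0,1]^d$ in $O((\log n)^{d+2})$ expected operations per point, after a precomputation.

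**Key Words:** Circulant embedding; Coding radius; Finitary coding; Perfect simulation; Stopped Brownian motion.

## 1. INTRODUCTION

Let $\{X_j: j\in\mathbf Z^d\}$ be a zero mean stationary Gaussian process with prescribed covariance function $\gamma$, and suppose that its values are wanted at $N$ sites. Wood and Chan (1994) showed that the values on a box can be generated exactly, using a large enough circulant and the fast Fourier transform, whenever

$$
\sum_{k\in \mathbf Z^d}|\gamma(k)|<\infty
\quad\text{and}\quad
f(\theta)=\sum_{k\in \mathbf Z^d}\gamma(k)\cos(2\pi k^T\theta)>0\ \text{ for all }\theta\in[0,1]^d. \tag{1.1}
$$

See also Dietrich and Newsam (1997). The method is global. The box must be fixed in advance and generated in full, even if only a transect or a few scattered sites are needed.

We ask whether exactness requires a global computation. Our main result is that under (1.1) it does not. Attach independent random numbers to the sites of the lattice. There is a rule, the same at every site, that computes $X_j$ by reading the numbers at a finite expected number of sites. Values computed separately, in any order, belong to one realization of the process on all of $\mathbf Z^d$. Moreover, no such rule exists unless $\gamma$ is summable. So, among processes whose spectral density is bounded away from zero, the first condition of Wood and Chan characterizes those that can be simulated locally at finite expected cost.

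Earlier methods fall into three groups. The first consists of refinements of circulant embedding, which modify the covariance outside the box or bound the size of the circulant (Gneiting et al. 2006; Graham et al. 2018; Bachmayr et al. 2020). These are exact but remain global.

The second consists of local and sparse methods, such as truncated moving averages, conditioning on nearby sites (Vecchia 1988), and sparse Cholesky factors (Schäfer, Sullivan, and Owhadi 2021). Except for special covariances, these are approximate.

The third is perfect simulation of infinite systems (Häggström and Steif 2000; Ferrari, Fernández, and Garcia 2002; Galves, Löcherbach, and Orlandi 2010; Anand and Jerrum 2022). These methods are both local and exact. They rely on bounds for the influence of one site on another that are uniform over configurations, and a dependent Gaussian process has no useful bound of this kind. The closest work known to us is that of Faipeur (2024), who treated a weakly coupled nearest-neighbor Gaussian field by coupling from the past, and obtained a finitary coding for a truncated version of it.

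In ergodic theory a local rule is called a *finitary coding*. Its cost is usually measured by the *coding volume*, which is the volume of the smallest centered cube containing the sites read (van den Berg and Steif 1999; Chazottes, Gallo, and Takahashi 2026). Our second result shows that this measure has a different threshold. For positive covariances of order $|k|^{-\beta}$ with positive spectral density, the expected number of sites read can be finite when $\beta>d$, whereas the expected coding volume can be finite exactly when $\beta>3d/2$.

Both constructions rest on one idea. Each value is the endpoint of a Brownian path, and a path is paused when it grows too large. Everything generated so far is then bounded, and the conditional distribution of the remainder is still exactly Gaussian. Large values are completed later and adapt to the small ones.

Several ingredients are borrowed:

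- Gradual revelation through Brownian paths is the principle of stochastic localization (Eldan 2013).
- The stopping boundary comes from the method of images (Lerche 1986; Deaconu and Herrmann 2013).
- We use a random walk expansion (compare Brydges, Fröhlich, and Spencer 1982), acceptance by Poisson thinning (Beskos, Papaspiliopoulos, and Roberts 2006), and a subcritical cluster of ancestors (Ferrari et al. 2002).
- The coding volume construction uses the rounding device of Wilson (2000). Its decomposition by scale resembles that of Spinka (2025).

Section 2 treats weakly dependent variables and Section 3 states the main results. Section 4 deals with fine grids in $[0,1]^d$. The procedure is specified in Section 5, examples are given in Section 6, and all proofs are in Section 7.

## 2. THE WEAKLY DEPENDENT CASE

Let $S$ be a countable set. Suppose that we want a zero mean Gaussian family $\{Y_i:i\in S\}$ with covariance matrix $I+K$, where $K$ is symmetric and

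$$
|K_{ij}|\le\kappa P_{ij},\qquad \kappa=10^{-3}, \tag{2.1}
$$

for a symmetric stochastic matrix $P$. Stationarity plays no part in this section.

If the variables are generated in sequence, an earlier value $Y_j$ has an influence of order $|K_{ij}Y_j|$ on $Y_i$. One would like site $i$ to consult site $j$ with a probability of this order. But $Y_j$ is unbounded, and its size is not known until it has been consulted.

We therefore give each site a *state* $(x_i,t_i)\in\mathbf R\times[0,1]$, initially $(0,0)$. It may be thought of as the position and time of a Brownian path. A site is *finished* when $t_i=1$, and then $Y_i=x_i$.

For $L\ge1$, define a random pair $(\xi,\tau)$ as follows. Draw $\rho>0$ with $\rho^2\sim\chi^2_3$, and put

$$
\begin{aligned}
&\tau=1,&&\xi\ \text{uniform on }[-\rho,\rho], &&\text{if }\rho\le L,\\
&\tau=\exp(L^2-\rho^2),&&\xi=\pm\rho\sqrt\tau\ \text{ with a fair sign},&&\text{if }\rho>L.
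\end{aligned} \tag{2.2}
$$

Then $|\xi|\le L$, and yet $\xi+\sqrt{1-\tau}\,Z$ is exactly standard normal when $Z$ is an independent standard normal variable (Lemma 1). A *move of size $L$* at site $i$ is

$$
(x_i,t_i)\ \longmapsto\ \bigl(x_i+\sqrt{1-t_i}\;\xi,\ \ t_i+(1-t_i)\tau\bigr). \tag{2.3}
$$

The method has two parts.

*Part 1.* In round $s=1,2,\ldots$, each unfinished site makes a move of size $2^s$. On their own, these moves would end in independent standard normal values.

*Part 2.* Each move is reweighted by the value at the new state of

$$
H(x,t)=\det(I+TK)^{-1/2}\exp\{\tfrac12x^TK(I+TK)^{-1}x\},\qquad T=\operatorname{diag}(t). \tag{2.4}
$$

This changes the final covariance matrix to $I+K$.

Formula (2.4) refers to a finite set of sites, and it is never evaluated. For a walk $\omega=(j_0,\ldots,j_n)$ with $n\ge1$, put $w(\omega)=\prod_{r=1}^n\kappa P_{j_{r-1}j_r}$. If $w(\omega)>0$, put

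$$
F_\omega(x,t)=(-1)^{n-1}\Bigl\{x_{j_0}x_{j_n}-\frac{t_{j_0}}{n}\mathbf 1(j_0=j_n)\Bigr\}\prod_{r=1}^{n-1}t_{j_r}\prod_{r=1}^{n}\frac{K_{j_{r-1}j_r}}{\kappa P_{j_{r-1}j_r}}. \tag{2.5}
$$

Then $\log H=\frac12\sum_\omega w(\omega)F_\omega$, so the reweighting can be done by inspecting a Poisson number of random walks. Most sites finish in the first round without inspecting any.

Throughout, an *operation* is a step of exact real arithmetic, the evaluation of an elementary function or an integer part, a table access, or the reading of one uniform random number.

**Proposition 1.** *Under (2.1), the procedure in Section 5.1 produces a zero mean Gaussian family with covariance matrix $I+K$. The computation of any one $Y_i$ reads the random numbers of at most two sites on average. Its expected number of operations is bounded by an absolute constant, if evaluating $K_{ij}/P_{ij}$ and drawing a step from $P$ also count as operations.*

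## 3. MAIN RESULTS

We write $|k|$ for the maximum norm on $\mathbf Z^d$, $*$ for convolution, and $\delta$ for the indicator of the origin. We always assume that $\gamma(0)>0$.

Attach to each site $j$ a *seed* $U_j$, which is an infinite sequence of uniform random numbers. All these numbers are independent. A *local rule* reads seeds one at a time. At each step, as a measurable function of what it has read, it either names the next site or stops and returns a number. It must stop with probability 1.

Let $X_j$ be the number returned when the rule is applied to the translated seeds $(U_{j+k})_{k\in\mathbf Z^d}$, and let $A_j$ be the set of sites whose seeds are then read. The rule *simulates* $\gamma$ if $\{X_j\}$ is exactly a zero mean Gaussian process with covariance function $\gamma$. Its *work* and *radius* are

$$
W=E(\#A_0),\qquad R=\max\{|k|:k\in A_0\}. \tag{3.1}
$$

The coding volume is $(2R+1)^d$.

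**Theorem 1.**

*(a) If (1.1) holds, then $\gamma$ is simulated by a local rule with $W<\infty$. Suppose further that $q$ is a symmetric probability distribution on $\mathbf Z^d$ with $|\gamma|\le C_q\,q$, and that evaluating $\gamma$, evaluating $q$, and drawing from $q$ count as operations. Then the rule can be chosen so that the values on any given set of $N$ sites take at most $CN$ expected operations, where $C$ depends only on $\gamma$ and $q$.*

*(b) If a covariance function $\gamma$ is simulated by a local rule, then*

$$
\sum_{k\in\mathbf Z^d}|\gamma(k)|\le\pi\,\gamma(0)\,W^2 . \tag{3.2}
$$

*In particular, a process whose spectral density is bounded away from zero can be simulated with finite work if and only if its covariance function is summable.*

The choice $q\propto|\gamma|$ is always admissible, so no rate of decay is assumed. The rule uses finitely many constants, which do not depend on the sites requested.

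The positivity condition cannot simply be dropped, although some zeros are harmless.

**Proposition 2.**

*(a) If $\gamma$ can be simulated with finite work, then $\int|p|^2/f<\infty$ for some nonzero trigonometric polynomial $p$.*

*(b) Let $d=1$, and let $\gamma$ decay faster than every power. Then finite work is attainable if and only if $f$ has no zero of infinite order.*

We do not have a characterization for general spectral densities with zeros.

The rule of Theorem 1 reads few sites, but they may be far away. The next result shows how far away they have to be.

**Theorem 2.** *Let $\beta>d$.*

*(a) If (1.1) holds and $\gamma(k)=O(|k|^{-\beta})$, then $\gamma$ is simulated by a local rule such that, for some $C$ and all large $r$,*

$$
P(R>r)\le r^{d/2-\beta}(\log r)^{C}. \tag{3.3}
$$

*(b) Suppose that $\gamma$ is summable and that $\gamma(k)\ge c|k|^{-\beta}$ for some $c>0$ and all large $|k|$. Then every local rule that simulates $\gamma$ satisfies, for some $c'>0$ and all large $r$,*

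$$
P(R>r)\ge c'\,r^{d/2-\beta}/\log r. \tag{3.4}
$$

*When both sets of hypotheses hold, finite expected coding volume is attainable if and only if $\beta>3d/2$.*

The rule in Theorem 2(a) is different from that in Theorem 1, and we make no claim about its arithmetic cost.

## 4. FINE GRIDS IN $[0,1]^d$

Now let $\gamma$ be a covariance function on $\mathbf R^d$, and consider the grid $\{0,1/n,\ldots,(n-1)/n\}^d$. If Theorem 1 is applied to $\gamma(\cdot/n)$, its constant depends on $n$. For many standard models, Proposition 1 gives a procedure in which this dependence is polylogarithmic. Suppose that

$$
\gamma(y)=\int_{[0,\infty)}e^{-u\|y\|^2}\,\nu(du),\qquad \nu[u,\infty)\ge cu^{-A}\quad(u\ge1), \tag{4.1}
$$

where $\|\cdot\|$ is the Euclidean norm, $\nu$ is a probability measure, and $c,A>0$.

**Theorem 3.** *Assume (4.1), and count an evaluation of $\gamma$ as one operation. For each $n\ge2$ there is a procedure that returns the value at any grid point in $O((\log n)^{d+2})$ expected operations. It uses a precomputed table of $O((\log n)^2)$ numbers and a family of independent random numbers common to all points. The values returned are jointly Gaussian, with mean zero and covariance exactly $\gamma$.*

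The cost of preparing the table is not counted, and the procedure is not required to be translation invariant. Taking $n=2^b$ gives exact simulation at $N$ scattered points with $b$-bit coordinates in $O(Nb^{d+2})$ expected operations.

## 5. THE SIMULATION PROCEDURE

### 5.1 The Weakly Dependent Case

We use the notation of Section 2, and put

$$
\eta=\sum_{n\ge1}(n+1)\kappa^n=(1-\kappa)^{-2}-1,\qquad \lambda_s=4^{s+1}\eta .
$$

A *random walk through $i$* is obtained as follows. Choose integers $n_1,n_2\ge0$, not both zero, with probability $\kappa^{n_1+n_2}/\eta$. Run two independent $P$-chains from $i$, for $n_1$ and $n_2$ steps. Reverse the first and join it to the second. We write $n_i(\omega)$ for the number of visits of a walk $\omega$ to $i$.

The seed of site $i$ supplies a uniform *label* and, for each round $s\ge1$, an independent sequence of independent *trials*. A trial in round $s$ has the following independent components:

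- a pair $(\xi,\tau)$ drawn from (2.2) with $L=2^s$;
- a Poisson number, with mean $\lambda_s$, of independent random walks $\omega$ through $i$;
- for each of these walks, a variable $V$ that is uniform on $[-1,1]$.

The *eligible trials* of a round are those up to and including the first trial that has no walks. Round $s$ is *eligible* if every earlier round has an eligible trial with $\tau<1$. Write $i\to j$ if $j\ne i$ lies on a walk in an eligible trial of an eligible round of site $i$. These notions depend only on the seed of $i$.

To compute $Y_{i_0}$, proceed as follows.

*Step 1.* Find the set $\mathcal C$ consisting of $i_0$ and all sites that can be reached from it by arrows. Give each site in $\mathcal C$ the state $(0,0)$, and put $s=1$.

*Step 2.* Apply Step 3 to each unfinished site $i\in\mathcal C$, in increasing order of label.

*Step 3.* Take the next trial of site $i$ in round $s$. Let $(x',t')$ be the configuration that would result from the move (2.3). Accept the move if every walk in the trial satisfies

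$$
V\le \frac{F_\omega(x',t')}{4^{s+1}\,n_i(\omega)} . \tag{5.1}
$$

Otherwise repeat Step 3.

*Step 4.* If $i_0$ is finished, return $x_{i_0}$. Otherwise increase $s$ by 1 and go to Step 2.

### 5.2 The Stationary Case

Assume (1.1), and let $q$ be as in Theorem 1.

*Preliminary step.* Put $\sigma^2=\frac12\min f$. Let $a$ be the sequence of Fourier coefficients of $(f-\sigma^2)^{1/2}$, and put

$$
b(k)=a(k)\mathbf 1(|k|\le r),\qquad K=\sigma^{-2}(\gamma-b*b)-\delta. \tag{5.2}
$$

Choose $r$ so large that

$$
\sum_{|k|\le2r}|K(k)|+C_q\sigma^{-2}\sum_{|k|>2r}q(k)\le\kappa. \tag{5.3}
$$

Let $P(k)=|K(k)|/\kappa$ for $0<|k|\le2r$, and let $P(k)=C_q\,q(k)/(\kappa\sigma^2)$ for $|k|>2r$. Place the remaining probability at $k=0$.

*The procedure.* Compute $Y_j$ as in Section 5.1, with $K_{ij}=K(i-j)$ and $P_{ij}=P(i-j)$. Let $Z_i$ be a further independent standard normal variable supplied by the seed of $i$. Return

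$$
X_j=\sum_{|k|\le r}b(k)Z_{j-k}+\sigma Y_j. \tag{5.4}
$$

### 5.3 Practical Remarks

The first term of (5.4) is an ordinary truncated moving average, and the second supplies exactly the covariance that is missing. The coefficients $b$ need not be computed exactly. Any even sequence supported in $|k|\le r$ will do if it satisfies (5.3), because $K$ is defined from the coefficients actually used.

Random numbers can be generated when first read and then stored. A realization can therefore be extended later to further sites.

Our results concern orders of cost. We have not carried out numerical experiments, and we do not claim that the procedure is faster than the fast Fourier transform on a full grid of moderate size.

## 6. EXAMPLES

**Powered exponential and Matérn covariances.** The examples of Wood and Chan (1994) are $\gamma(y)=\exp(-c\|y\|^\alpha)$, $0<\alpha\le2$. On any fixed lattice $n^{-1}\mathbf Z^d$ these are summable. They are also mixtures of Gaussian kernels, so their spectral densities are positive and Theorem 1 applies. If $\alpha<2$, then (4.1) holds with $\nu$ a positive stable law of index $\alpha/2$. It also holds for every Matérn covariance, with $\nu$ an inverse gamma law. Theorem 3 does not cover $\alpha=2$.

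**Cauchy covariances.** For $\gamma(k)=(1+\|k\|^2)^{-\beta/2}$, Theorems 1 and 2 give three regimes.

| Exponent | Finite work | Finite expected coding volume |
|---|---|---|
| $0<\beta\le d$ | impossible | impossible |
| $d<\beta\le 3d/2$ | attainable | impossible |
| $\beta>3d/2$ | attainable | attainable |

In the middle range, every exact rule that reads a whole cube centered at the site has infinite expected cost, while the rule of Section 5 has finite expected cost.

**Markov fields.** If $1/f$ is a strictly positive trigonometric polynomial, then $\gamma$ decays exponentially. Theorem 1 applies, and so does Theorem 2(a) for each $\beta>d$. Neither weak coupling nor truncation is needed.

## 7. PROOFS

Let $\phi$ be the standard normal density. The variable $\rho$ in (2.2) has density $2\rho^2\phi(\rho)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

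### 7.1 The Weakly Dependent Case

**Lemma 1.** *In (2.2) we have $|\xi|\le L$ and $P(\tau<1)\le3e^{-L^2/4}$. If $Z$ is an independent standard normal variable, then $\xi+\sqrt{1-\tau}\,Z\sim N(0,1)$.*

**Proof:** The first claim holds because $\rho e^{-\rho^2/2}$ decreases on $[1,\infty)$. The second follows from $Ee^{\rho^2/4}=2^{3/2}$. For the third it suffices to show that $Eg(\tau,\xi)=1$, where $g(t,y)=\exp(\zeta y-\zeta^2t/2)$ and $\zeta$ is real.

For $0<t\le1$, put

$$
u(t,y)=t^{-1/2}\phi(y/\sqrt t)-\phi(L),\qquad \psi(t)=\{t(L^2-\log t)\}^{1/2},\qquad J(t)=\int_{-\psi(t)}^{\psi(t)}ug\,dy .
$$

Then $J(0+)=1$, because $\psi\to0$ and $\psi/\sqrt t\to\infty$. We have $u_t=u_{yy}/2$ and $g_t=-g_{yy}/2$. At $y=\pm\psi$ we have $u=0$ and $u_y=\mp\phi(L)\psi/t$. Integration by parts therefore gives

$$
J'(t)=-\frac{\phi(L)\psi}{t}\cdot\frac{g(t,\psi)+g(t,-\psi)}2 .
$$

Under the substitution $t=\exp(L^2-\rho^2)$ we have $\psi=\rho\sqrt t$ and $\phi(L)\psi\,|dt|/t=2\rho^2\phi(\rho)\,d\rho$. Hence

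$$
1-J(1)=E\{g(\tau,\xi);\rho>L\}.
$$

On the event $\rho\le L$, the variable $\xi$ has density $\int_{|y|}^L\rho\phi(\rho)\,d\rho=u(1,y)$ on $[-L,L]$. So $J(1)=E\{g(\tau,\xi);\rho\le L\}$, and the two expectations sum to 1. □

**Lemma 2.** *Let $K$ be a finite principal submatrix of a matrix satisfying (2.1), and let $\ell$ be the density of $N(0,I+K)$ with respect to $N(0,I)$. Then, with $Z\sim N(0,I)$,*

$$
H(x,t)=E\,\ell\{x+(I-T)^{1/2}Z\},\qquad \log H(x,t)=\tfrac12\sum_\omega w(\omega)F_\omega(x,t), \tag{7.1}
$$

*where the sum is over walks in the finite index set.*

**Proof:** For the first identity we may assume, by continuity, that all $t_i>0$. Let $Y\sim N(0,I)$ be independent of $Z$, and put $M=TY+(T-T^2)^{1/2}Z$. Then $M\sim N(0,T)$, and the law of $Y$ given $M=x$ is $N(x,I-T)$.

If the probability measure is reweighted by $\ell(Y)$, the law of $M$ becomes $N(0,T+TKT)$. So $E\{\ell(Y)\mid M=x\}$ is the ratio of the $N(0,T+TKT)$ density to the $N(0,T)$ density. This ratio equals (2.4), since

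$$
T^{-1}-(T+TKT)^{-1}=K(I+TK)^{-1}.
$$

The second identity follows on writing out the matrix products in

$$
K(I+TK)^{-1}=\sum_{n\ge1}(-1)^{n-1}K(TK)^{n-1},\qquad \log\det(I+TK)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\operatorname{tr}(TK)^n .
$$

The resulting series converge absolutely by (2.1). □

**Proof of Proposition 1:** *Cost.* A trial with no walks is always accepted, so only eligible trials are used. If all eligible trials of a round have $\tau=1$, the site is finished after that round. So only eligible rounds are used.

Round $s$ has $e^{\lambda_s}$ eligible trials on average. By Wald's identity and Lemma 1, the probability that one of them has $\tau<1$ is at most $3\exp(\lambda_s-4^{s-1})$. Hence round $s\ge2$ is eligible with probability at most $3\exp(\lambda_{s-1}-4^{s-2})$. This event is independent of the trials of round $s$. In particular, each site has finitely many eligible rounds with probability 1.

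The expected total number of steps in the walks of one trial is

$$
4^{s+1}\sum_{n\ge1}n(n+1)\kappa^n=4^{s+1}\frac{2\kappa}{(1-\kappa)^3}\le0.00201\cdot4^{s+1}.
$$

Also $\lambda_{s-1}+\lambda_s=80\eta\,4^{s-2}\le0.2\cdot4^{s-2}$. Wald's identity now gives

$$
\sum_jP(i\to j)\le0.00201\Bigl\{16e^{\lambda_1}+3\sum_{s\ge2}4^{s+1}\exp(-0.8\cdot4^{s-2})\Bigr\}<\frac12, \tag{7.2}
$$

because the expression in braces is less than 135.

Let $c_j$ be the total number of trials and walk steps that are eligible at site $j$. The same calculation bounds $Ec_j$ by an absolute constant.

Each site of $\mathcal C$ is the end of a self-avoiding chain of arrows from $i_0$. The arrows of such a chain, and the variable $c_j$ at its end, depend on different seeds. Summing over chains and using (7.2), we obtain

$$
E(\#\mathcal C)\le\sum_{n\ge0}2^{-n}=2,\qquad E\sum_{j\in\mathcal C}c_j\le2\sup_jEc_j .
$$

The number of operations is at most a constant multiple of $\sum_{j\in\mathcal C}c_j$. This proves the claims about cost.

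*Distribution.* Fix a finite set $\Lambda\subset S$. Run the rounds on all of $\Lambda$, holding every site outside $\Lambda$ in the state $(0,0)$. Then $F_\omega=0$ for each walk that leaves $\Lambda$. Define $H$ and $\ell$ from the restriction $K_\Lambda$, and condition on the labels.

During round $s$, all current and proposed positions are at most $2+4+\cdots+2^s<2^{s+1}$ in absolute value. Hence $|F_\omega|\le4^{s+1}$, and the right side of (5.1) lies in $[-1,1]$.

Since $P$ is symmetric, a random walk through $i$ equals $\omega$ with probability $n_i(\omega)w(\omega)/\eta$. The number of walks that violate (5.1) is a Poisson variable. So a proposal $(x',t')$ is accepted with probability

$$
\exp\Bigl\{-\frac{\lambda_s}2+\frac12\sum_{\omega\ni i}w(\omega)F_\omega(x',t')\Bigr\}.
$$

Walks that avoid $i$ do not involve its state. By Lemma 2, the acceptance probability is therefore proportional to $H(x',t')$ as a function of the proposal.

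By Lemma 1, the variable $x_i'+\sqrt{1-t_i'}\,Z$ has law $N(x_i,1-t_i)$ under the proposal distribution. The first identity in (7.1) then gives $EH(x',t')=H(x,t)$. So the accepted move has density $H(x',t')/H(x,t)$ with respect to the proposal.

These ratios telescope, and $H(0,0)=1$. Thus the configuration after $s$ rounds has density $H$ with respect to its law under the scheme that accepts every proposal. Write $E_0$ for expectation under that scheme. There the sites evolve independently and finish with probability 1, and by Lemma 1 their final values are standard normal.

When all sites are finished, $H=\ell$. So, for bounded $g\ge0$, the final vector $Y^\Lambda$ satisfies

$$
E\{g(Y^\Lambda);\text{ all finished by round }s\}=E_0\{g(Y^\Lambda)\ell(Y^\Lambda);\text{ all finished by round }s\}.
$$

Letting $s\to\infty$ shows that $Y^\Lambda\sim N(0,I+K_\Lambda)$.

Finally, a site in $\mathcal C$ consults only sites in $\mathcal C$. Hence $Y_{i_0}=Y^\Lambda_{i_0}$ whenever $\mathcal C\subset\Lambda$. Since $\mathcal C$ is finite, letting $\Lambda$ increase to $S$ identifies all the finite-dimensional distributions of $Y$. □

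### 7.2 Finite Work

**Proof of Theorem 1:** (a) The Wiener–Lévy theorem implies that a strictly positive function with an absolutely convergent Fourier series has a square root with the same property. So the sequence $a$ in Section 5.2 is summable. It is real and even, and $a*a=\gamma-\sigma^2\delta$.

It follows that $\sum_k|K(k)|\to0$ as $r\to\infty$, so (5.3) can be achieved. Since $K=\gamma/\sigma^2$ for $|k|>2r$, condition (2.1) holds. By Proposition 1, the process (5.4) is Gaussian with covariance $b*b+\sigma^2(\delta+K)=\gamma$.

If walks are recorded relative to their own site, the procedure is a local rule, and $W\le(2r+1)^d+2$. A step of $P$ can be drawn from a finite table together with rejection sampling from $q$. This takes at most $C_q/(\kappa\sigma^2)$ draws from $q$ on average. The expected number of operations for one site is therefore finite, and the bound for $N$ sites follows by addition.

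(b) We compare two independent runs, as in Benjamini, Schramm, and Wilson (2005). Let $U'$ be an independent copy of the seeds $U$. Let $U''$ agree with $U$ on $A_0(U)$ and with $U'$ elsewhere. The event $\{A_0(U)=A\}$ depends only on the seeds in $A$, so $U''$ has the same law as $U$.

We have $X_0(U'')=X_0(U)$. Also $X_k(U'')=X_k(U')$ unless $A_k(U')$ meets $A_0(U)$. Put $p_j=P(j\in A_0)$. Since $X_0(U)$ and $X_k(U')$ are independent and symmetric,

$$
|E(\operatorname{sgn}X_0\operatorname{sgn}X_k)|\le2P\{A_0(U)\cap A_k(U')\ne\emptyset\}\le2\sum_jp_jp_{j-k}.
$$

The left side equals $(2/\pi)|\arcsin\{\gamma(k)/\gamma(0)\}|$, which is at least $(2/\pi)|\gamma(k)|/\gamma(0)$. Summing over $k$ and using $\sum_jp_j=W$ gives (3.2). □

**Proof of Proposition 2:** (a) By (3.2), $f$ exists and is continuous. Replace one seed by an independent copy, and call the resulting process $X^*$. The expected number of sites that read this seed is $W$. Thus $X$ and $X^*$ have the same law and differ at finitely many sites.

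Suppose that, for every finite $\Lambda$, the values of $X$ in $\Lambda$ are almost surely a function of the values outside $\Lambda$. Then $X=X^*$ almost surely. So $X_0$ is unchanged when any finite set of seeds is resampled. It is therefore independent of every finite set of seeds, and hence constant. This contradicts $\gamma(0)>0$.

Consequently some residual $X_i-E(X_i\mid X_j,\ j\notin\Lambda)$, with $\Lambda$ finite, is nonzero. In the spectral representation it corresponds to a nonzero $g\in L^2(f)$. The Fourier coefficients of $gf$ vanish outside $\Lambda$. So $p=gf$ is a nonzero trigonometric polynomial, and $\int|p|^2/f=\int|g|^2f<\infty$.

(b) Here $f$ is smooth. A zero of infinite order makes $|p|^2/f$ nonintegrable for every $p\ne0$, so (a) excludes finite work.

Otherwise $f$ has finitely many zeros, all of even order and symmetrically placed. Then $f=|p|^2f_1$, where $p$ is a trigonometric polynomial with real coefficients and $f_1$ is smooth, even, and positive. Simulate the process with spectral density $f_1$ by Theorem 1, and apply the finite filter $p$. □

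### 7.3 The Radius

**Proof of Theorem 2(b):** Take two cubes of side $r$, one being the translate of the other by $4r$ along an axis. Let $M_1$ and $M_2$ be the averages of $X$ over these cubes. Then

$$
E(M_1M_2)\ge cr^{-\beta},\qquad \operatorname{var}(M_1)=\operatorname{var}(M_2)\le Cr^{-d}.
$$

Let $R_j$ be the radius of the rule at site $j$. Let $M_1'$ and $M_2'$ be the corresponding averages of $X_j\mathbf 1(R_j\le r)$. They depend on disjoint sets of seeds, and so are independent.

Let $[\,\cdot\,]$ denote truncation to the interval $[-u,u]$, where $u=Ar^{-d/2}\sqrt{\log r}$. If $A$ is large enough, Gaussian tail bounds give

$$
\operatorname{cov}([M_1],[M_2])=E(M_1M_2)+o(r^{-\beta}),\qquad E\{|X_0|;|X_0|>A\sqrt{\log r}\}=o(r^{-\beta}).
$$

On the other hand, truncation is a contraction, so

$$
\begin{aligned}
\operatorname{cov}([M_1],[M_2])&=\operatorname{cov}([M_1]-[M_1'],[M_2])+\operatorname{cov}([M_1'],[M_2]-[M_2'])\\
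&\le4u\,E\{|X_0|;R>r\}\\
&\le4A^2r^{-d/2}(\log r)\,P(R>r)+o(r^{-\beta}).
\end{aligned}
$$

Comparing the two estimates proves (3.4). □

For part (a) we pause whole cubes of paths instead of single paths. Let $D$ be a cube of side $2^p$ in $\mathbf Z^d$. Let $K$ be a symmetric matrix indexed by $D$, with absolute row sums at most $1/4$. Let $B_i$, $i\in D$, be independent standard Brownian motions. For each dyadic subcube $Q$ of $D$, put

$$
s_Q(t)=\frac{\#D}{\#Q}\,\max_{j\in D}\,\sup_{u\le t}\Bigl|\sum_{i\in Q}K_{ji}B_i(u)\Bigr|. \tag{7.3}
$$

This involves only the paths in $Q$.

**Lemma 3.** *For each $z_0>0$ there is a vector $Y\sim N(0,I+K)$, which is a measurable function of the paths, such that*

$$
|Y_i-B_i(1)|\le8(p+1)\max\{z_0,s_Q(1)\} \tag{7.4}
$$

*for every dyadic subcube $Q$ and every $i\in Q$.*

**Proof:** Give each dyadic subcube a clock $t_Q$, initially 0, and put $t_i=\max_{Q\ni i}t_Q$. There is one stage for each level $z=z_0,2z_0,4z_0,\ldots$. In that stage we go through the cubes in a fixed order, advancing $t_Q$ at unit speed until $t_Q=1$ or $s_Q(t_Q)=z$. All clocks reach 1 after finitely many stages.

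Regard $\tilde B_i=B_i(t_i)$ and $T=\operatorname{diag}(t_i)$ as functions of the total elapsed time. Each advance consists of finitely many intervals, during each of which a fixed set of paths is read until a stopping time. No decision uses a path beyond its current clock. By the strong Markov property, $\tilde B$ is a continuous martingale with quadratic variation matrix $T$.

Put $\Gamma=(I+KT)^{-1}K$. This matrix is symmetric, and $d\Gamma=-\Gamma\,dT\,\Gamma$. Define $x$ and $h$ by the linear equation

$$
x_i=\tilde B_i+\int h_i\,dt_i,\qquad h=\Gamma x ,
$$

and let $Y$ be the final value of $x$.

We first find the law of $Y$. We have $dh=\Gamma\,d\tilde B$. Hence $\mu=x+(I-T)h$ satisfies

$$
d\mu=\{I+(I-T)\Gamma\}\,d\tilde B .
$$

Its quadratic variation has increment

$$
\{I+(I-T)\Gamma\}\,dT\,\{I+\Gamma(I-T)\}=-d\Sigma,\qquad \Sigma=I-T+(I-T)\Gamma(I-T).
$$

The matrix $\Sigma$ starts at $I+K$ and ends at 0. So the martingale $\mu$ starts at 0, ends at $Y$, and has the nonrandom total quadratic variation $I+K$. For each real vector $\zeta$, the process $\exp(\sqrt{-1}\,\zeta^T\mu+\frac12\zeta^T\langle\mu\rangle\zeta)$ is a bounded martingale. It follows that $Y\sim N(0,I+K)$.

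To prove (7.4), let $t_Q^+$ be the largest clock of a cube strictly containing $Q$, with $t_D^+=0$. Then

$$
\tilde B_i=\sum_{Q\ni i:\ t_Q>t_Q^+}\{B_i(t_Q)-B_i(t_Q^+)\}.
$$

Up to the end of stage $z$, every cube has $s_Q(t_Q)\le z$. So $Q$ contributes at most $2z\,\#Q/\#D$ in absolute value to each component of $K\tilde B$. There are $p+1$ generations of cubes, and hence $\|K\tilde B\|_\infty\le2(p+1)z$.

Let $h^*$ be the supremum of $\|h\|_\infty$ over the same period. Since $\|x-\tilde B\|_\infty\le h^*$ and $\|h\|_\infty\le\frac43\|Kx\|_\infty$, we have

$$
h^*\le\tfrac43\{2(p+1)z+h^*/4\}.
$$

This gives $h^*\le4(p+1)z$.

A site $i\in Q$ has $t_i=1$ by the end of the first stage with $z>s_Q(1)$, and $x_i$ does not change afterwards. For that stage $z\le2\max\{z_0,s_Q(1)\}$, and (7.4) follows. □

**Proof of Theorem 2(a):** All random variables introduced below are taken from independent parts of the seeds.

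*Step 1: Centers.* For each level $l\ge1$ we select a set of centers in successive rounds. Call a site *covered* if there is a center within distance $2^{l+1}$ of it. In each round, every site volunteers independently with probability $2^{-ld}$. A volunteer becomes a center if, within distance $2^l$ of it, there is no other volunteer and there is a site that was uncovered at the start of the round.

Distinct centers are more than $2^l$ apart. An uncovered site becomes covered if exactly one volunteer lies within $2^{l+1}$ of it and that volunteer lies within $2^l$ of it. The probability of this is bounded below, uniformly in $l$. So a site is still uncovered after $n$ rounds with probability at most $e^{-cn}$.

The status of a site after $n$ rounds depends only on seeds within distance $Cn2^l$. No further center appears at a site once all sites within $2^l$ of it are covered.

With each center $y$ associate the cube $D_y=y+[-2^{l+2},2^{l+2})^d$. Every site lies in at most $M=8^d$ cubes of level $l$. Any two sites within distance $2^l$ of each other lie in a common cube.

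*Step 2: Decomposition.* Put $\gamma_l(k)=\gamma(k)\mathbf 1(2^{l-1}<|k|\le2^l)$. Let $n_{ij}$ be the number of level $l$ cubes containing both $i$ and $j$. For a center $y$ of level $l$, put

$$
K^y_{ij}=l^2\gamma_l(i-j)/n_{ij},\qquad i,j\in D_y .
$$

The entries of $K^y$ are $O(l^22^{-l\beta})$, and its absolute row sums are $O(l^22^{l(d-\beta)})$.

Put $\sigma^2=\frac12\min f$. Choose $l_0$ so large that these row sums are at most $1/4$ for $l>l_0$, and so that

$$
\gamma^0(k)=\gamma(k)\mathbf 1(|k|\le2^{l_0})-\Bigl(\sigma^2+M\sum_{l>l_0}l^{-2}\Bigr)\delta(k)
$$

has a strictly positive spectral density.

A Gaussian process $X^0$ with covariance $\gamma^0$ can be generated with bounded radius. Indeed, (5.2) and (5.3) give $\gamma^0=b*b+\sigma_0^2(\delta+K)$, where $K$ has finite support and $\sum|K|\le\kappa$. To obtain covariance $\delta+K$, give each pair of distinct sites $i,j$ an independent $N(0,|K(i-j)|)$ variable. Add it at the lexicographically first site, and add it with the sign of $K(i-j)$ at the other. Then make up the variances with independent noise.

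At each level $l>l_0$, give every site $i$ independent Brownian motions $B_i^{l,1},\ldots,B_i^{l,M}$. Allocate them to the cubes that contain $i$, in the lexicographic order of their centers. Apply Lemma 3 in each cube $D_y$, with the matrix $K^y$, $p=l+3$, and $z_0=2^{-l\beta}$. Let $\Delta_i^l$ be the sum of the differences $Y_i-B_i(1)$ over the level $l$ cubes containing $i$. Put

$$
G_i=X_i^0+\sum_{l>l_0}l^{-1}\sum_{v=1}^MB_i^{l,v}(1)+\sum_{l>l_0}l^{-1}\Delta_i^l . \tag{7.5}
$$

Given the centers, the levels contribute independent Gaussian processes with covariances $Ml^{-2}\delta+\gamma_l$. Hence $G$ is Gaussian with covariance $\gamma-\sigma^2\delta$. The middle term of (7.5) converges almost surely and depends only on the seed of $i$. Step 3 shows that the last term converges absolutely.

*Step 3: An error bound that can be computed locally.* For $m>l_0$, let $G_0^{(m)}$ be $G_0$ with the terms $\Delta_0^l$, $l>m$, omitted.

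Fix $l>m$. The level $l$ centers within distance $2^{l+4}$ of the origin determine the cubes that contain the origin, their matrices, and the allocation of paths in them. The number of such centers is bounded, so they have at most $2^{Cl}$ possible configurations.

For each possible configuration, and each of its cubes that contains the origin, evaluate $s_Q(1)$ for the dyadic subcube $Q\ni0$ of side $2^m$. Let $S_{l,m}$ be the largest of the values obtained. Because we have maximized over configurations, $S_{l,m}$ depends only on seeds within distance $2^m$ of the origin.

Now $S_{l,m}$ is $2^{(l+3-m)d}$ times the maximum of at most $2^{Cl}$ variables. Each is the supremum on $[0,1]$ of the modulus of a Brownian motion with variance parameter at most $C2^{md}l^42^{-2l\beta}$. Such suprema have Gaussian tails, so

$$
ES_{l,m}\le C\,l^{5/2}\,2^{l(d-\beta)}\,2^{-md/2}.
$$

By Lemma 3 we have $|G_0-G_0^{(m)}|\le e_m$, where

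$$
e_m=\sum_{l>m}\frac{8M(l+4)}{l}\max\{2^{-l\beta},S_{l,m}\},\qquad Ee_m\le Cm^{5/2}2^{m(d/2-\beta)}. \tag{7.6}
$$

The variable $e_m$ also depends only on seeds within distance $2^m$.

Let $\mathcal E_m$ be the event that, at every level $l_0<l\le m$, all sites within distance $2^{m+5}$ of the origin are covered after $C_1m$ rounds. If the integer $C_1$ is large enough, Step 1 gives $P(\mathcal E_m^c)\le2^{-m\beta}$. For a suitable $C_2$, the seeds within distance $C_2m2^m$ determine whether $\mathcal E_m$ occurs. When it does, they also determine $G_0^{(m)}$.

*Step 4: Rounding.* Give each site $i$ a variable $\rho_i$ as in (2.2), and a variable $V_i$ uniform on $[0,1]$. Let $X_i$ be the point of the lattice $2\sigma\rho_i(\mathbf Z+V_i)$ nearest to $G_i$.

Given $G$ and $\rho_i$, the difference $X_i-G_i$ is uniform on $[-\sigma\rho_i,\sigma\rho_i]$. Since $\int_{|y|}^\infty\rho\phi(\rho)\,d\rho=\phi(y)$, these differences are independent $N(0,\sigma^2)$ variables, independent of $G$. Thus $X$ is Gaussian with covariance $\gamma$.

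The rule reads the seeds within distance $C_2m2^m$, for $m=l_0+1,l_0+2,\ldots$ in turn. It stops when $\mathcal E_m$ occurs and the rounding map is constant on $[G_0^{(m)}-e_m,\,G_0^{(m)}+e_m]$. It then returns that constant, which is $X_0$.

The jumps of the rounding map have spacing $2\sigma\rho_0$ and uniform phase, and they are independent of $(G_0^{(m)},e_m)$. Since $E\rho_0^{-1}<\infty$, (7.6) gives

$$
P(R>C_2m2^m)\le P(\mathcal E_m^c)+\sigma^{-1}E(\rho_0^{-1})\,Ee_m\le Cm^{5/2}2^{m(d/2-\beta)} .
$$

In particular, the rule stops with probability 1. Taking the largest $m$ with $C_2m2^m\le r$ proves (3.3).

Finally, $ER^d<\infty$ if and only if $\sum_rr^{d-1}P(R>r)<\infty$. By (3.3), this holds for the rule just constructed when $\beta>3d/2$. By (3.4), it fails for every rule when $\beta\le3d/2$. □

### 7.4 Fine Grids

**Proof of Theorem 3:** For bounded $n$ we can use a Cholesky factor, so let $n$ be large. Put

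$$
\varepsilon=n^{-3A-d-1},\qquad L=\lceil\log(1/\varepsilon)\rceil,\qquad \sigma^2=\nu[n^3,\infty)\ge cn^{-3A}.
$$

We approximate the covariance matrix on the grid, entry by entry, to within $O(\varepsilon)$.

The range $u\ge n^3$ in (4.1) contributes $\sigma^2I$, with an error of at most $e^{-n}$ in each entry. The range $u<\varepsilon$ contributes a constant, with error $O(\varepsilon)$. One normal variable common to all points accounts for this constant.

Divide the remaining range into $O(L)$ intervals, each contained in some $[u_0,2u_0]$. For $s\ge0$, the function $u\mapsto e^{-us}$ is bounded by 1 in the right half-plane. By Cauchy's estimate, its Taylor polynomial of degree $L$ about $3u_0/2$ has error at most $3^{-L}$ on $[u_0,2u_0]$.

By Carathéodory's theorem, the restriction of $\nu$ to each interval can be replaced by a positive measure on $[u_0,2u_0]$ that has at most $L+1$ atoms and the same moments up to order $L$. The total error is $O(\varepsilon)$. The $O(L^2)$ atoms and their weights form the table.

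For an atom $u$, put $h=(uL)^{-1/2}$ and $g(y)=(4uh^2/\pi)^{d/4}e^{-2u\|y\|^2}$. The Poisson summation formula gives

$$
\sum_{k\in\mathbf Z^d}g(y-hk)g(y'-hk)=e^{-u\|y-y'\|^2}\{1+O(e^{-\pi^2L/4})\}.
$$

The sum of $g(y-hk)^2$ over those $k$ with $\|y-hk\|>hL$ is $O(e^{-2L})$. By the Cauchy–Schwarz inequality, setting $g$ to zero outside the ball of radius $hL$ changes the left side by $O(\varepsilon)$.

With $g$ so truncated and $Z_k$ independent standard normal variables, the process $\sum_kg(y-hk)Z_k$ has covariance $e^{-u\|y-y'\|^2}+O(\varepsilon)$. It has $O(L^d)$ nonzero terms at each point.

Adding independent copies over the atoms, with the appropriate weights, shows that the required covariance matrix equals

$$
BB^T+\sigma^2(I+K).
$$

Here each row of $B$ has $O(L^{d+2})$ nonzero entries, and $|K_{ij}|\le C\varepsilon/\sigma^2\le\kappa n^{-d}$ for large $n$. Thus (2.1) holds with $P$ uniform on the grid. An entry of $K$ can be computed from $\gamma$ and two rows of $B$ in $O(L^{d+2})$ operations.

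The procedure returns the required component of $BZ+\sigma Y$, where $Z$ is a vector of independent standard normal variables and $Y$ is generated independently by Proposition 1. □
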